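# Controlled Islanding and Reconnection via Counterexample Refinement: Tight Bounds on the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Clark compute islanding and reconnection decisions by imposing Lyapunov conditions at finitely many sampled states and adding counterexamples until the result is stable. They bound the work in one round, but not the number of rounds. For their linear model and quadratic Lyapunov function on graphs of bounded degree, this paper determines how many samples are needed before the sampled problem has a stable minimizer. The answer is governed by a graph invariant, the localization volume, evaluated at the scale of the required decay rate $k$ relative to the largest coupling. On every $N$-node network, $N$ times an exponential in this volume suffices. For small $k$, an exponential in this volume is also necessary in the worst case, on every topology to which a bounded number of two-node feeders has been attached at each node. When the two stages use comparable rates, the worst-case exponent is $\Theta(k^{-d/2})$ on $d$-dimensional geometric networks and $e^{\Theta(k^{-1/2})}$ on trees and planar networks, until it saturates at $\Theta(N)$. On expanders with feeders it is $\Theta(N)$ already at a small constant $k$. Finally, we give trees and initial samples on which the eigenvector counterexamples of Cheng and Clark need $2^{\Omega(N)}$ rounds while localized counterexamples need $O(N)$, for fixed small rates, an exact inner solver, and large penalty weights.

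## I. Introduction

Controlled islanding contains a fault by splitting a network into components and giving up those that cannot be kept stable. The stability of a component is a condition on a continuum of states, whereas the choice of components is combinatorial. A natural way to combine the two is to test stability at finitely many states and add states as needed.

Cheng and Clark [1] develop this approach for islanding followed by reconnection. Their inner loop minimizes a sampled objective, by local search or by mixed-integer linear programming (MILP). Their outer loop adds counterexamples whenever the result is unstable. The analysis in [1] covers the inner loop and explicitly excludes the outer loop. The experiments, on linear networks with at most 40 nodes, use between 2 and 12 rounds.

This leaves open whether a good choice of samples can always keep the outer loop short. We answer this question for the linear model of [1] on graphs of bounded degree. Our contributions are the following.

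- We show that counterexamples of small support suffice. With large penalty weights, the number of rounds is at most $N$ times an exponential in the *localization volume* of the network. For fixed decay rates, this is $O(N)$ on planar and geometric networks.
- For small decay rates, we prove a matching lower bound on every topology with feeders attached. It holds for all choices of samples and penalty weights, with unit couplings and the cost parameters of [1]. A variant with faulty edges and large node costs applies even if the sampled problem is solved only within a prescribed factor.
- We construct trees and initial samples on which, with an exact inner solver and large penalty weights, the eigenvector rule of [1] is exponentially slower than the localized rule.

Section II discusses related work, and Section III gives the model. Section IV states the main result. Sections V and VI prove the upper and lower bounds. Section VII treats particular networks, and Section VIII concludes.

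## II. Related Work

Termination of counterexample-guided Lyapunov synthesis is usually proved by exploiting a gap between the condition imposed on samples and the condition verified [2], [3]. We use the same kind of gap.

For linear networks, a sampled state acts as a linear cut for a semidefinite constraint. Bertsimas and Cory-Wright [4] bound the number of eigenvector cuts by $(1+T/\epsilon)^{N^2}$ for matrices of order $N$, trace at most $T$, and tolerance $\epsilon$. On a bounded-degree network, counting subgraphs gives $2^{O(N)}$. Somisetty, Nagarajan, and Darbha [5] use eigenvectors of small principal submatrices as cuts in network design, and Blekherman et al. [6] study the resulting relaxation for general matrices. Our localized rule uses cuts of this known type. The new point is that the graph determines a support size that suffices, and that no other choice of samples does essentially better.

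Hijazi, Bonami, and Ouorou [7] obtain an exponential lower bound for outer approximation from many integer points, few of which can be removed by one cut. We follow that general scheme. Lower bounds are also known for polyhedral approximations of the full semidefinite cone [8]. These results do not address the matrices produced by islanding a given sparse network, or the dependence on its topology.

The localization volume is a quantitative form of Yu's property A [9]. Sako [11] proved that property A is equivalent to the operator norm localization property of [10]. Lemmas 2 and 3 below are finite analogues of the two directions of that equivalence, and Lemma 2 uses the IMS localization formula [12]. The probabilistic step in the lower bound is modeled on Lifshitz-tail estimates for random Schrödinger operators, where the same exponents appear on lattices [13] and trees [14].

## III. Preliminaries

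This section recalls the model of [1] and defines the graph invariant used in our bounds.

### A. Notation

Write $\{z\}_+=\max\{z,0\}$. A state $x$ assigns a vector $x_i\in\mathbb R^q$ to each node. The experiments of [1] take $q=2$, and none of our constants depends on $q$. A scalar vector $u$ is identified with the state $u\otimes e_1$.

For a node set $S$, let $x_S$ be the restriction of $x$ to $S$, extended by zero, and let $H[S]$ be the principal submatrix of $H$ on $S$. We write $\langle x,Hx\rangle=\sum_{i,j}H_{ij}x_i^Tx_j$.

Throughout, $\Delta\ge2$ is a degree bound. A given node lies in at most $\Delta^{2j-2}$ connected sets of $j$ nodes, since each such set is traced by a walk of length $2j-2$ from that node.

### B. System, Islanding, and Reconnection Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N$ nodes and dynamics
$$\dot x_i=-w_ix_i-\sum_{j:\,ij\in\mathcal E}w_{ij}(x_i-x_j).$$
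Coefficients may have either sign. We scale time so that $|w_{ij}|\le1$. For a subgraph $J=(\mathcal V_J,\mathcal E_J)$, write $x_J=x_{\mathcal V_J}$ and define the symmetric matrix $H_J$ by
$$\langle x,H_Jx\rangle=\sum_{i\in\mathcal V_J}w_i\|x_i\|^2+\sum_{ij\in\mathcal E_J}w_{ij}\|x_i-x_j\|^2 .$$
The dynamics on $J$ are asymptotically stable exactly when $H_J\succ0$.

A *strategy* partitions $\mathcal G$ into connected induced subgraphs, called islands, and labels each island *kept* or *shed*. These are the labels "stable" and "unstable" of [1]. Edges between islands are *cut*. The strategy also selects a set $\mathcal E^{\rm rec}$ of cut edges joining kept islands. The *reconnected components* are the components of the graph formed by the kept islands and $\mathcal E^{\rm rec}$. The matroid bases in [1] encode exactly these strategies.

The cost of a strategy is
$$F_1=\sum_{i\text{ shed}}c_i+\alpha_0\sum_{ij\text{ cut}}c_{ij}-\alpha_1\sum_{ij\in\mathcal E^{\rm rec}}c_{ij},$$
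where $c_i,c_{ij}\ge0$ and $0<\alpha_1<\alpha_0$. A strategy is *stable* if $H_J\succ0$ for every kept island and every reconnected component $J$. Let $\mathrm{OPT}$ be the least cost of a stable strategy.

An *instance* on $\mathcal G$ is a choice of coefficients and costs. The *standard costs* are those used in [1]: $c_i=2$, $c_{ij}=1$, $\alpha_0=1$, and $\alpha_1=0.7$.

### C. Localization Volume

A map $f:\mathcal V\to\mathbb R^m$, with $m$ arbitrary, is *$s$-sparse* if each coordinate function $f_a$ is nonzero on at most $s$ nodes.

**Definition 1.** The localization volume $\Lambda_{\mathcal G}(\varepsilon)$ is the least $s$ for which some $s$-sparse map satisfies
$$\|f(i)\|=1\quad(i\in\mathcal V),\qquad \|f(i)-f(j)\|^2\le\varepsilon\quad(ij\in\mathcal E).\tag{1}$$

The function $\Lambda_{\mathcal G}$ is nonincreasing and at most $N$. It is enough to require $\|f(i)\|\ge1$ in (1), because projection onto the unit ball is nonexpansive.

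Let $\operatorname{vol}_{\mathcal G}(r)$ be the largest size of a node set whose pairwise graph distances are at most $r$. Call $\mathcal G$ *$(d,b)$-geometric* if its nodes can be placed in $\mathbb R^d$ with all edges of length at most 1 and at most $b$ nodes in any axis-parallel unit cube. After rescaling, the geometric graphs of [1] have this property with $d=2$ and $b=O(\Delta)$.

**Lemma 1.** Let $0<\varepsilon\le1$.

1. Every graph satisfies $\Lambda_{\mathcal G}(\varepsilon)\ge\frac12\operatorname{vol}_{\mathcal G}(\varepsilon^{-1/2})$.
2. If $\mathcal G$ has maximum degree at most $\Delta$ and algebraic connectivity $\lambda_2\ge\Delta\varepsilon$, then $\Lambda_{\mathcal G}(\varepsilon)\ge N/2$.
3. If $\mathcal G$ is planar, then $\Lambda_{\mathcal G}(\varepsilon)\le\operatorname{vol}_{\mathcal G}(C'\varepsilon^{-1/2})$ for an absolute constant $C'$.
4. If $\mathcal G$ is $(d,b)$-geometric, then $\Lambda_{\mathcal G}(\varepsilon)=O_d(b\,\varepsilon^{-d/2})$.

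*Proof.* See the Appendix. ∎

## IV. Problem Formulation

We now recall the sampled problem, define the number of samples it needs, and state the main result.

### A. Problem Statement

As in the numerical studies of [1], take the Lyapunov terms $W_i=\frac12\|x_i\|^2$ and $W_{ij}=0$. Fix decay rates $k_1\ge k_2>0$ for the two stages. The violation functions of a kept island $J$ are
$$\Phi_J(x)=\tfrac{k_1}{2}\|x_J\|^2-\langle x,H_Jx\rangle,$$
$$\Psi_J(x)=-\sum_{i\in\mathcal V_J}\ \sum_{j:\,ij\in\mathcal E^{\rm rec}}w_{ij}\,x_i^T(x_i-x_j)-\tfrac{k_1-k_2}{2}\|x_J\|^2 .$$
Summing over the islands of a reconnected component $D$ gives
$$\sum_{J\subseteq D}\bigl(\Phi_J(x)+\Psi_J(x)\bigr)=\tfrac{k_2}{2}\|x_D\|^2-\langle x,H_Dx\rangle.\tag{2}$$

For finite sample sets $X,\widehat X$ in the ball $\|x\|\le\sqrt2$, the sampled objective is
$$\widehat F=F_1+\frac{\alpha_2}{|X|}\sum_{x\in X}\sum_{J\text{ kept}}\{\Phi_J(x)\}_++\frac{\alpha_3}{|\widehat X|}\sum_{x\in\widehat X}\sum_{J\text{ kept}}\{\Psi_J(x)\}_+ ,$$
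where an empty average is zero.

A *round* calls an inner solver on $\widehat F$. It stops if the returned strategy is stable, and otherwise adds samples. This is the stopping test implemented in [1], with the numerical tolerance set to zero. The test in Algorithm 1 of [1] is stricter, so the lower bounds of Section VI apply to it as well.

**Definition 2.** A pair $(X,\widehat X)$ is *adequate* for an instance if, for some $\alpha_2,\alpha_3>0$, at least one minimizer of $\widehat F$ is stable. Let $R(\mathcal G)$ be the maximum, over instances on $\mathcal G$, of the least value of $|X\cup\widehat X|$ among adequate pairs.

With an exact inner solver, such as the MILP benchmark of [1] solved to optimality, the outer loop cannot stop before its samples are adequate.

### B. Main Result

Let $\mathcal B$ be a connected graph with $n\ge2$ nodes and maximum degree at most $\Delta$. We call it the *backbone*. Put
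$$t=\lceil\log_2(2\Delta^2)\rceil .$$
A *feeder* at a backbone node $v$ is a path $v,p,\ell$ with a new middle node $p$ and a new leaf $\ell$. Form $\mathcal B^+$ by attaching $2t$ feeders, grouped into $t$ pairs, to every backbone node. This graph has $(4t+1)n$ nodes. It is a tree, planar, or geometric whenever $\mathcal B$ is.

**Theorem 1.** There is a constant $C=C(\Delta)$ such that, for every backbone $\mathcal B$ and all $0<k_2\le k_1\le1/C$,
$$\max\Bigl\{\frac nC,\ 2^{\Lambda_{\mathcal B}(Ck_1)}\Bigr\}\ \le\ R(\mathcal B^+)\ \le\ n\,C^{\Lambda_{\mathcal B}(k_2/C)} .$$

For comparable rates $k_1,k_2\asymp k$, the quantity $\log R(\mathcal B^+)$ therefore has order $\log n+\Lambda_{\mathcal B}(k)$, up to a constant rescaling of $k$. Some modification of the backbone is needed for the lower bound. For example, a bare path has only $O(n^2)$ connected subgraphs, and one sample for each suffices.

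## V. Refinement with Localized Counterexamples

This section proves the upper bound for an arbitrary network $\mathcal G$ of maximum degree at most $\Delta$. Put
$$s=\Lambda_{\mathcal G}\bigl(k_2/(2\Delta)\bigr),\qquad P=N(2^\Delta\Delta^2)^s .$$

**Lemma 2.** If $J$ is a subgraph with $\lambda_{\min}(H_J)\le0$, then some nonempty $S\subseteq\mathcal V_J$ with $|S|\le s$ satisfies $\lambda_{\min}(H_J[S])\le k_2/4$.

*Proof.* Let $u$ be a unit vector with $u^TH_Ju\le0$. Let $f$ be $s$-sparse and satisfy (1) with $\varepsilon=k_2/(2\Delta)$. Write $f_au$ for the entrywise product on $\mathcal V_J$. Since $f(i)^Tf(j)=1-\frac12\|f(i)-f(j)\|^2$,
$$\sum_a(f_au)^TH_J(f_au)=u^TH_Ju+\sum_{ij\in\mathcal E_J}w_{ij}u_iu_j\|f(i)-f(j)\|^2\le\frac{\varepsilon\Delta}{2}=\frac{k_2}{4}.$$
Also $\sum_a\|f_au\|^2=1$. Hence some nonzero $f_au$ has Rayleigh quotient at most $k_2/4$. Take $S$ to be its support. ∎

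Given an unstable strategy, the *localized rule* proceeds as follows.

1. Choose a kept island or reconnected component $J$ with $\lambda_{\min}(H_J)\le0$.
2. Find a smallest nonempty $S\subseteq\mathcal V_J$ with $\lambda_{\min}(H_J[S])\le k_2/4$.
3. Add a unit eigenvector for this eigenvalue, extended by zero, to both sample sets. Use the same vector whenever the pair $(S,H_J[S])$ recurs.

A smallest $S$ is connected, since otherwise $H_J[S]$ is block diagonal. It can therefore be found by examining at most $N\Delta^{2s}$ sets.

**Theorem 2.** We have $R(\mathcal G)\le P$. Moreover, suppose that each initial sample set has at most $P_0$ states, that
$$\min\{\alpha_2,\alpha_3\}>\frac{4(P+P_0)}{k_2}\sum_ic_i ,$$
and that the inner solver always returns a strategy with $\widehat F\le\sum_ic_i$. Then the localized rule reaches a stable strategy within $P+1$ rounds.

*Proof.* Let $X^*$ be the set of states that the rule can produce. By Lemma 2, there are at most $N\Delta^{2s}$ choices of $S$. The matrix $H_J[S]$ is determined by which of the at most $\Delta s$ edges incident to $S$ belong to $J$. Thus $|X^*|\le P$.

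The state $x$ produced for an unstable strategy satisfies
$$\sum_{J\text{ kept}}\bigl(\{\Phi_J(x)\}_++\{\Psi_J(x)\}_+\bigr)\ge k_2/4 .\tag{3}$$
This follows from $k_1\ge k_2$ if the rule chose an island, and from (2) if it chose a reconnected component.

Shedding the whole network as one island has $\widehat F=\sum_ic_i$. By (3), if $X=\widehat X=X^*$ and the weights are large, every unstable strategy has a larger objective. This pair is therefore adequate.

Finally, suppose the rule produced a state that it had added in an earlier round. Then (3) and $F_1\ge0$ would give $\widehat F>\sum_ic_i$ for the returned strategy, contrary to assumption. So the unsuccessful rounds produce distinct elements of $X^*$. ∎

The assumption on the solver holds for an exact solver, and for the local search of [1] started by shedding the whole network. With an exact solver, the output costs no more than any strategy that satisfies the Lyapunov conditions at all states, since such a strategy has $\widehat F=F_1$.

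## VI. Lower Bound for Arbitrary Samples

We first find a matrix on the backbone whose lowest eigenvalue cannot be detected on small sets. We then use the feeders to create many cheap strategies that share this weak mode but need different counterexamples.

### A. A Mode That Small Sets Cannot Detect

Let $A$ be the adjacency matrix of $\mathcal B$. A *backbone matrix* is a diagonal matrix minus $A$.

**Lemma 3.** Let $0<\varepsilon\le1$ and $s=\Lambda_{\mathcal B}(\varepsilon)$. There is a backbone matrix $K$ such that
$$\lambda_{\min}(K)=0,\qquad K\preceq4\Delta I,\qquad K[S]\succeq\tfrac{\varepsilon}{12}I\quad\text{whenever }|S|<s .$$

*Proof.* Consider the points
$$\Bigl(\bigl(\|f(i)\|^2\bigr)_i,\ \bigl(\|f(i)-f(j)\|^2\bigr)_{ij}\Bigr),$$
indexed by the nodes and edges of $\mathcal B$, as $f$ ranges over $(s-1)$-sparse maps. They form a convex cone, since maps can be scaled and concatenated. By the minimality of $s$, this cone misses the open convex set
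$$O=\{(m,z):\ m_i>1\text{ for all }i,\ \ z_{ij}<\varepsilon\text{ for all }ij\}.$$

Hence some nonzero functional $\sum\gamma_{ij}z_{ij}-\sum b_im_i$ is nonnegative on the cone and nonpositive on $O$. The second property forces $b\ge0$, $\gamma\ge0$, and $\varepsilon\sum\gamma_{ij}\le\sum b_i$. We may therefore normalize $\sum b_i=1$. The first property gives
$$\sum_{ij}\gamma_{ij}(g_i-g_j)^2\ge\sum_ib_ig_i^2\quad\text{for all }g\in\mathbb R^n\text{ with }|\operatorname{supp}g|<s .\tag{4}$$

Put $h_i=(b_i+\varepsilon\sum_j\gamma_{ij})^{1/2}$, so that $\|h\|^2\le3$. Define
$$\psi=\sum_{r\ge0}\Bigl(\frac{A}{2\Delta}\Bigr)^rh .$$
Since $\|A\|\le\Delta$, we have $\|\psi\|^2\le12$. Entrywise, $\psi\ge h$ and $A\psi\le2\Delta\psi$. Connectivity gives $\psi>0$. Let
$$K_0=\operatorname{diag}\Bigl(\frac{(A\psi)_i}{\psi_i}-\frac{\varepsilon b_i}{\psi_i^2}\Bigr)-A .$$
Expanding at an entrywise product $\psi g$ gives
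$$(\psi g)^TK_0(\psi g)=\sum_{ij}\psi_i\psi_j(g_i-g_j)^2-\varepsilon\sum_ib_ig_i^2 .$$

On every edge, $\psi_i\psi_j\ge h_ih_j\ge\varepsilon\gamma_{ij}$. So (4) yields $K_0[S]\succeq0$ for $|S|<s$. Taking $g\equiv1$ yields $\lambda_{\min}(K_0)\le-\varepsilon/12$, and $b_i\le\psi_i^2$ yields $\lambda_{\min}(K_0)\ge-\varepsilon$. Finally, $K_0\preceq3\Delta I$. Thus $K=K_0-\lambda_{\min}(K_0)I$ has the stated properties. ∎

### B. The Network Construction

Let $\mathcal B^\circ$ be obtained from $\mathcal B^+$ by joining the two leaves of each pair with an edge, called a *tie*. We use two variants of one construction:

- the graph $\mathcal B^+$ with parameter $\theta=-5\Delta$;
- the graph $\mathcal B^\circ$ with parameter $\theta=1/4$.

Ties have coupling $-1$, and all other edges have coupling $1$. Given a backbone matrix $Q$, set
$$w_v=Q_{vv}-\deg_{\mathcal B}(v)-t\theta,\qquad w_p=0,\qquad w_\ell=\frac{\theta}{1-2\theta}.$$
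The constants $C_0,\dots,C_3\ge1$ below depend only on $\Delta$ and are chosen to serve both variants.

For a state $x$, write $y$ for its restriction to the backbone. A *complete* feeder contributes to the quadratic form the amount
$$\begin{aligned}&\|y_v-x_p\|^2+\|x_p-x_\ell\|^2+w_\ell\|x_\ell\|^2\\&\qquad=\theta\|y_v\|^2+\frac{\|x_p-(1-\theta)y_v\|^2}{1-\theta}+\frac{1-\theta}{1-2\theta}\Bigl\|x_\ell-\frac{1-2\theta}{1-\theta}x_p\Bigr\|^2 .\end{aligned}\tag{5}$$
Call the sum of the last two terms its *residual*. It vanishes at $x_p=(1-\theta)y_v$, $x_\ell=(1-2\theta)y_v$. A *clipped* feeder, whose leaf has been removed, contributes only the residual $\|x_p-y_v\|^2$.

Suppose $J$ consists of the backbone with $t_v$ complete and $2t-t_v$ clipped feeders at each $v$, and has no ties. Let $Z_J(x)\ge0$ be the sum of its residuals. Then
$$\langle x,H_Jx\rangle=\langle y,Qy\rangle+\theta\sum_v(t_v-t)\|y_v\|^2+Z_J(x),\tag{6}$$
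$$\|x_J\|^2\le C_1\bigl(\|y\|^2+Z_J(x)\bigr).\tag{7}$$
Inequality (7) holds because each feeder entry is a bounded linear combination of $y_v$ and the differences in its residual. Every $y$ extends to a state with $Z_J=0$.

A *selection* $\sigma$ chooses one feeder to clip in each pair. Let $J_\sigma$ be the resulting subgraph, so that $t_v=t$ for all $v$. The strategy $\pi_\sigma$ keeps $J_\sigma$, makes each removed leaf a singleton island, and reconnects nothing. The singletons are shed on $\mathcal B^+$ and kept on $\mathcal B^\circ$.

Say that $x$ *refutes* $\sigma$ if $\Phi_{J_\sigma}(x)>0$. Without reconnection, every $\Psi_J$ is nonpositive. A kept singleton has $w_\ell=1/2$, so it incurs no penalty when $k_1\le1$. Consequently,
$$\widehat F(\pi_\sigma)=F_1(\pi_\sigma)\quad\text{if no }x\in X\text{ refutes }\sigma .\tag{8}$$

The two states of a feeder favor different values of $x_p$. The next lemma shows that a fixed sample is therefore unlikely to fit a random selection.

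**Lemma 4.** Fix a state $x$, and let $\sigma$ be a uniformly random selection. There is a set $U=U(\sigma)$, containing each backbone node independently with probability $1-2^{-t}$, such that
$$\|y_U\|^2\le C_2\,Z_{J_\sigma}(x).$$

*Proof.* Consider a pair at $v$, and let $p$ be the middle node of its first feeder. Then
$$\|x_p-y_v\|+\|x_p-(1-\theta)y_v\|\ge|\theta|\,\|y_v\| .$$
So, for at least one of the two choices in this pair, the first feeder has residual at least $\|y_v\|^2/C_2$, provided $C_2\ge4\max\{1,1-\theta\}/\theta^2$. Mark one such choice in each pair. Let $U$ consist of the nodes at which $\sigma$ makes at least one marked choice. ∎

**Proposition 1.** There is a constant $C_0\ge C_1$ with the following property. Let $\varepsilon=C_0k_1\le1$, take $s$ and $K$ from Lemma 3, and let $Q=K-k_1I$. Then every state refutes at most a fraction $2^{-s}$ of the selections.

*Proof.* Fix $x$, take $U$ from Lemma 4, and let $T$ be its complement in the backbone. Let $T_1$ be the union of the components of $\mathcal B[T]$ with at least $s$ nodes, and let $T_0=T\setminus T_1$.

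A node of $T_1$ lies in a connected subset of $T$ with exactly $s$ nodes. Each node therefore belongs to $T_1$ with probability at most $\Delta^{2s-2}2^{-ts}\le2^{-s}/4$. By Markov's inequality,
$$\|y_{T_1}\|^2\le\tfrac12\|y\|^2\tag{9}$$
holds with probability at least $1-2^{-s}$. We show that $x$ refutes no selection satisfying (9).

The matrix $K[T]$ is positive semidefinite and block diagonal over the components of $\mathcal B[T]$. Lemma 3 and the identity $y_T=y-y_U$ give
$$\tfrac{\varepsilon}{12}\|y_{T_0}\|^2\le\langle y_T,Ky_T\rangle\le2\langle y,Ky\rangle+8\Delta\|y_U\|^2 .$$
By (9), $\|y\|^2\le2\|y_{T_0}\|^2+2\|y_U\|^2$. Combining these bounds with Lemma 4, (7), and $\varepsilon\le1$ gives
$$\|x_{J_\sigma}\|^2\le\frac{C_3}{\varepsilon}\bigl(\langle y,Ky\rangle+Z_{J_\sigma}(x)\bigr),$$
where $C_3\ge C_1$ does not depend on $\varepsilon$. Choose $C_0=2C_3$. Then (6) yields
$$\langle x,H_{J_\sigma}x\rangle\ge2k_1\|x_{J_\sigma}\|^2-k_1\|y\|^2\ge k_1\|x_{J_\sigma}\|^2 ,$$
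and so $\Phi_{J_\sigma}(x)\le0$. ∎

### C. The Cost of Stability

We next compare the selections with all stable strategies, including those that use reconnection. Call a strategy on $\mathcal B^+$ *locally valid* if

- **(a)** no kept island has node set $\{\ell\}$ or $\{p,\ell\}$ for a feeder, and
- **(b)** no kept island contains a backbone node together with more than $t$ of its leaves.

Call it *balanced* if it sheds exactly $t$ leaves at every backbone node and keeps all other nodes as one island. Every $\pi_\sigma$ on $\mathcal B^+$ is balanced. By (6), balanced strategies are unstable whenever $\lambda_{\min}(Q)<0$.

**Lemma 5.** Consider $\mathcal B^+$ with the standard costs, and suppose $Q_{vv}\le4\Delta$ for all $v$.

1. There is a set $X_0$ of at most $(4^t+2t)n$ unit states, each nonzero on at most one backbone node, with the following property. Every strategy that is not locally valid has a kept island $J$ with $\langle x,H_Jx\rangle<0$ for some $x\in X_0$. In particular, stable strategies are locally valid.
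2. Every locally valid strategy has $F_1\ge3tn$, with equality exactly when it is balanced.

*Proof.* If (a) fails, the indicator vector of $\{p,\ell\}$ gives the value $w_\ell<0$.

If (b) fails at $v$, put $y_v=1$. On the feeders of $v$ that lie wholly in its island, put $(x_p,x_\ell)=(1-\theta,1-2\theta)$. On its other feeders put $(1,0)$, and put zero everywhere else. By (5), the value is at most
$$w_v+\deg_{\mathcal B}(v)+(t+1)\theta=Q_{vv}-5\Delta<0 .$$
There are $2tn$ vectors of the first kind and at most $4^tn$ of the second. Normalizing them proves part 1.

For part 2, condition (a) places every kept leaf in the island of its backbone node. By (b), at least $t$ leaves are then shed at each backbone node. If the middle node of a shed leaf is also shed, that feeder costs at least 4. Otherwise the edge $p\ell$ is cut and cannot be reconnected, which costs 3 together with the leaf. Any further shed node or cut edge adds at least $\alpha_0-\alpha_1>0$. This gives the bound and the case of equality. ∎

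**Theorem 3.** Let $0<k_2\le k_1\le1/C_0$ and $s=\Lambda_{\mathcal B}(C_0k_1)$. There are instances with the following properties, valid for all $\widehat X$ and all penalty weights. Their node coefficients are bounded in terms of $\Delta$.

1. An instance on $\mathcal B^+$ with unit couplings and standard costs has $\min\widehat F<\mathrm{OPT}$ whenever $|X|<2^s$.
2. Another instance of the same kind has $\min\widehat F<\mathrm{OPT}$ whenever $|X|<n/(10\Delta)$.
3. For each $\rho\ge1$, an instance on $\mathcal B^\circ$ with couplings $\pm1$, unit edge costs, and node costs $3\rho tn$ has $\rho\min\widehat F<\mathrm{OPT}$ whenever $|X|<2^s$.

*Proof.* For part 1, take $Q=K-k_1I$ as in Proposition 1. Balanced strategies are unstable, so Lemma 5 gives $\mathrm{OPT}>3tn$. If $|X|<2^s$, some selection is not refuted. Then (8) gives $\min\widehat F\le3tn$.

For part 2, take $Q=L_{\mathcal B}+I$, where $L_{\mathcal B}$ is the Laplacian. Lemma 5 gives $\mathrm{OPT}\ge3tn$. Fix a selection $\sigma$. For each $v$, modify $\pi_\sigma$ by returning one shed leaf of $v$ to the kept island. The new strategy costs $3tn-3$, and by (6) its kept island $J$ satisfies
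$$\langle x,H_Jx\rangle\ge\|y\|^2-5\Delta\|y_v\|^2+Z_J(x).$$
By (7) and $k_1\le1/C_1$, we can have $\Phi_J(x)>0$ only if $\|y_v\|^2>\|y\|^2/(10\Delta)$. Each sample therefore penalizes fewer than $10\Delta$ of these $n$ strategies, and one of them is not penalized.

For part 3, take $Q=K-k_1I$, $\alpha_0=1$, and $\alpha_1=0.7$. Each $\pi_\sigma$ cuts two edges per pair and sheds nothing. By Proposition 1 and (8), $\min\widehat F\le2tn$. It remains to show that every stable strategy sheds a node, since then $\mathrm{OPT}\ge3\rho tn$.

Suppose a stable strategy sheds nothing. Let $J$ be the spanning subgraph of uncut edges, so that $H_J\succ0$. An uncut tie $\ell\ell'$ would give the vector $e_\ell-e_{\ell'}$ a value at most $1+2-4<0$. Hence all ties are cut, and the two leaves of each pair lie in different islands. At most one feeder in each pair is therefore intact.

Choose $y\ne0$ with $Ky=0$, and extend it with zero residual on the intact feeders. On every other feeder set $x_\ell=0$, and set $x_p=y_v$ if $vp$ is uncut and $x_p=0$ otherwise. These other feeders contribute zero. Since $\theta>0$ and cutting backbone edges only removes nonnegative terms,
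$$\langle x,H_Jx\rangle\le\langle y,Qy\rangle=-k_1\|y\|^2<0 .$$
This is a contradiction. ∎

*Proof of Theorem 1.* Every stable strategy has $\widehat F\ge\mathrm{OPT}$. Parts 1 and 2 of Theorem 3 therefore give the lower bound.

A map satisfying (1) on $\mathcal B$ extends to $\mathcal B^+$ by copying the value at each backbone node to its feeders. Thus $\Lambda_{\mathcal B^+}\le(4t+1)\Lambda_{\mathcal B}$. Theorem 2, with degree bound $\Delta+2t$, gives the upper bound. ∎

*Remark.* In part 3, no solver that minimizes $\widehat F$ within a factor $\rho$ returns a stable strategy before $2^s$ samples have been collected. In parts 1 and 3, any descent method started at a uniformly random $\pi_\sigma$ returns an unstable strategy with probability at least $1-|X|2^{-s}$. This includes the local search of [1]. A local search started elsewhere may stop sooner by missing the sampled minimum.

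## VII. Network Studies

This section evaluates the bounds on standard families and then compares the two counterexample rules.

### A. Dependence on the Topology

**Corollary 1.** Fix $\Delta$, $d$, $b$, and $\lambda>0$. Let $k_1=k$ be sufficiently small, and let $k/3\le k_2\le k$. Among graphs of maximum degree at most $\Delta$, each upper bound below holds throughout the stated class. Its order is attained by $\mathcal B^+$ for the stated bounded-degree backbones.

| Class | Order of $\log R$ | Backbones attaining it |
|---|---|---|
| $(d,b)$-geometric | $\log N+\min\{N,\ k^{-d/2}\}$ | $d$-dimensional grids with equal sides |
| planar | $\log N+\min\{N,\ e^{\Theta(k^{-1/2})}\}$ | complete binary trees |
| all graphs | $N$ | expanders with $\lambda_2\ge\lambda$ |

*Proof.* The upper bounds follow from Theorem 2 and Lemma 1, together with $\Lambda_{\mathcal G}\le N$ and $\operatorname{vol}_{\mathcal G}(r)\le\Delta^{r+1}$.

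The lower bounds follow from Theorem 1 and parts 1 and 2 of Lemma 1. A subcube shows that a grid has $\operatorname{vol}(r)\ge\min\{n,(r/d)^d\}$. The top levels show that a complete binary tree has $\operatorname{vol}(r)\ge\min\{n,2^{\lfloor r/2\rfloor}\}$. ∎

In particular, trees of maximum degree 13 can require a number of samples that is doubly exponential in $k^{-1/2}$. Two-dimensional geometric networks of bounded degree need at most $Ne^{O(1/k)}$.

### B. Comparison with Eigenvector Counterexamples

The *eigenvector rule* of [1] adds to $X$ an eigenvector for each nonpositive eigenvalue, counted with multiplicity, of each kept island. It treats reconnected components and $\widehat X$ in the same way. The next result shows that this rule can be slow even when it is given all the local tests of Lemma 5 in advance.

**Theorem 4.** Let $\mathcal B$ be a path with $n$ nodes and take $\Delta=2$, so that $\mathcal B^+$ is a tree with $N=13n$ nodes. Fix $k_1$ below a suitable absolute constant, and fix $0<k_2\le k_1$. There are an instance with unit couplings and standard costs, and an initial set of $O(N)$ samples, such that the following holds for every exact inner solver and all sufficiently large penalty weights. The eigenvector rule needs at least $e^{n/8}/N$ rounds, whereas the localized rule needs $O(N)$.

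*Proof.* Take $Q=L_{\mathcal B}-k_1I$, and start both sample sets at the set $X_0$ of Lemma 5. The bound for the localized rule follows from Theorem 2 and part 4 of Lemma 1.

A state in $X_0$ has at most one nonzero backbone entry, so $\langle y,Qy\rangle\ge\frac12\|y\|^2$. By (6) and (7), it refutes no selection when $k_1$ is small.

Call a state *flat* if $y\ne0$ and $\|y_v\|^2\le2\|y\|^2/n$ for all $v$. Here $t=3$, so the set $U$ of Lemma 4 contains each node with probability $7/8$. For a flat state, Hoeffding's inequality gives
$$\Pr\bigl[\|y_U\|^2<\tfrac12\|y\|^2\bigr]\le e^{-(3/8)^2n}\le e^{-n/8}.$$
Outside this event, Lemma 4 and (7) give $\|x_{J_\sigma}\|^2\le C_1(2C_2+1)Z_{J_\sigma}(x)$. By (6), $\langle x,H_{J_\sigma}x\rangle\ge Z_{J_\sigma}(x)-k_1\|x_{J_\sigma}\|^2$. For small $k_1$, a flat state therefore refutes at most a fraction $e^{-n/8}$ of the selections.

Next, consider an eigenvector with eigenvalue $\mu\le0$ for the kept island of a balanced strategy. The diagonal blocks of the clipped and complete feeders are
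$$(1)\qquad\text{and}\qquad\begin{pmatrix}2&-1\\-1&11/21\end{pmatrix},$$
and both are positive definite. Each feeder entry is thus a multiple of $y_v$, with a factor depending only on $\mu$, its position, and the feeder type. In particular, $y\ne0$.

All backbone nodes have the same coefficient $w_v$ and three feeders of each type. Eliminating the feeders shows that $y$ is an eigenvector of $L_{\mathcal B}$. Hence $y_v$ is proportional to $\cos(\pi j(v-\frac12)/n)$ for some $0\le j<n$, and the eigenvector is flat.

Take $\alpha_2$ so large that, whenever $X\supseteq X_0$ and $|X|\le|X_0|+e^{n/8}$, every strategy that is not locally valid has $\widehat F>3tn$. This is possible by Lemma 5, because there are finitely many strategies.

Suppose the first $r<e^{n/8}/N$ rounds returned balanced strategies. They added at most $rN<e^{n/8}$ states to $X$, all of them flat. Some selection is therefore not refuted, and $\min\widehat F\le3tn$. Every minimizer is then locally valid with $F_1\le3tn$. By Lemma 5 it is balanced, and hence unstable. Induction on $r$ completes the proof. ∎

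## VIII. Conclusion

The polynomial bound on the inner loop in [1] has no general counterpart for the number of samples that make the sampled problem adequate. This remains so for linear dynamics, bounded degree, and a small constant decay rate. On networks with feeders, the localization volume determines that number up to constants in the exponent and in the rate, and localized counterexamples attain it.

The lower bounds concern the sampled formulation and do not assert computational hardness of islanding itself. We have not optimized the constants, so the results do not predict round counts at the sizes tested in [1]. Extending the upper bound to nonlinear dynamics and to pairwise Lyapunov terms remains open.

## Appendix: Proof of Lemma 1

Let $f$ be $s$-sparse and satisfy (1). For any node set $D$, the Cauchy–Schwarz inequality in each coordinate gives
$$\Bigl\|\sum_{i\in D}f(i)\Bigr\|^2\le s\,|D| .\tag{10}$$

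*Part 1.* If all distances in $D$ are at most $\varepsilon^{-1/2}$, then $\|f(i)-f(j)\|\le1$ and $f(i)^Tf(j)\ge\frac12$ for $i,j\in D$. The left side of (10) is then at least $|D|^2/2$, so $s\ge|D|/2$.

*Part 2.* By (10), the mean $\bar f$ of $f$ satisfies $\|\bar f\|^2\le s/N$. Therefore
$$\lambda_2(N-s)\le\lambda_2\sum_i\|f(i)-\bar f\|^2\le\sum_{ij\in\mathcal E}\|f(i)-f(j)\|^2\le\frac{\varepsilon\Delta N}{2},$$
which gives $s\ge N/2$.

For the remaining parts, use a distance in which every edge has length at most 1. Let $m$ be a positive integer and put $\tau=\sqrt{m/\varepsilon}\ge1$. Suppose the nodes are covered by $m$ families of sets, and distinct sets in one family are at distance greater than $2\tau+1$. Give $f$ one coordinate for each set $D$, namely
$$f_D(i)=\{1-\operatorname{dist}(i,D)/\tau\}_+ .$$
Then $\|f(i)\|\ge1$. For any edge, at most one coordinate from each family is nonzero at either endpoint, and it changes by at most $1/\tau$. Hence $\|f(i)-f(j)\|^2\le m/\tau^2=\varepsilon$. It remains to bound the supports.

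*Part 3.* We use the planar case of [15, Corollary 1.10]. It provides an absolute constant $c$ such that, for every planar graph and every $r>0$, the nodes can be covered by three families of sets of diameter at most $cr$, with distinct sets in one family at distance greater than $r$. Distances are measured in the whole graph. Take $m=3$ and $r=2\tau+1$. Every support then has diameter at most $c(2\tau+1)+2\tau=O(\varepsilon^{-1/2})$.

*Part 4.* Tile $\mathbb R^d$ by cubes of side $2\tau+2$, and divide them into $m=2^d$ families by the parities of their indices. Use Euclidean distance. Every support lies in a cube of side $4\tau+2$, which contains at most $b(4\tau+3)^d=O_d(b\,\varepsilon^{-d/2})$ nodes. ∎
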